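# Local Consensus without Cycles: The Limits of Convex Transitive Models in Ranking Median Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This article concerns the prediction of a random ranking of $n\ge4$ items by local consensus, as proposed by Clémençon, Korba and Sibony (2017). The conditional distributions of the ranking are averaged over a region, and a Kemeny median of the average is returned. The median is explicit when majority preferences are transitive, but averaging may create cycles. We study how rich a *convex* set of transitive distributions can be.

Consider the members of such a set whose pairwise probabilities all differ from $1/2$ by at least $H$. We prove that the largest possible number of their medians lies between $(c\kappa)^n$ and $(C\kappa)^n$, where $\kappa=\min\{n,1/H\}$ and $c,C$ are universal constants. This extends Raz's exponential bound for Condorcet domains, the case $H=1/2$, to every noise level. All $n!$ rankings can occur if and only if $H\le1/(2(n-1))$. When $nH\to\infty$, the smallest achievable mean Kendall distance from a uniform random ranking to the set of medians is $(1/4+o(1))\binom n2$.

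Our last result puts no margin condition on the model. For $n\ge100$, least-squares projection of the true pairwise probabilities onto any closed convex transitive model, with ties resolved within the model, has excess risk at least $n^2/600$ for some transitive distribution of margin $1/6$.

**Keywords:** Condorcet domains, Kemeny median, local learning, low-noise condition, lower bounds, ranking median regression, stochastic transitivity

## 1. Introduction

Suppose that every type of individual in a population has transitive majority preferences over $n$ items, and that every mixture of types has transitive majority preferences too. How many different rankings can the types have? The question arises from the approach to ranking median regression of Clémençon, Korba and Sibony (2017), hereafter CKS. Their nearest-neighbor and tree methods pool the rankings observed in a region and compute a Kemeny median of the pool. This computation is NP-hard in general and amounts to sorting under stochastic transitivity. However, transitivity at each point of a region does not pass to the average. CKS deal with this in three ways. They assume that local averages are transitive, they suggest projecting onto a convex set of transitive distributions, and their algorithms fall back on the Borda count, which is one such projection.

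We prove lower bounds for these remedies. The main result determines, up to a factor $C^n$, how many medians a convex transitive model can contain under the low-noise condition used by CKS, namely a margin $H$ on every pair. The answer is $\min\{n,1/H\}^n$. Tolerating noise thus enlarges the model considerably. We show next that the additional medians bring no asymptotic gain in approximating a typical ranking, as long as $H\gg1/n$. Finally, we consider least-squares projection at the population level, with ties resolved within the model. Whatever the closed convex model, a single weak cycle on three items can lead this fallback to misorder a constant fraction of all pairs.

Section 2 recalls the framework, defines convex transitive models and reviews earlier work. The counting theorem is stated in section 3, and the lower bounds for local consensus in section 4. Section 5 gives the matching constructions, and section 6 lists some open questions. The proofs are collected in the Appendix.

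## 2. Preliminaries

Throughout, $n\ge4$, and a ranking $\sigma\in\mathfrak S_n$ maps each item of $[\![n]\!]=\{1,\dots,n\}$ to its position. We write $\#E$ for the cardinality of $E$ and $\delta_\sigma$ for the Dirac mass at $\sigma$. Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line.

### 2.1 Ranking Median Regression and Local Consensus

The Kendall distance $d_\tau(\sigma,\sigma')$ is the number of pairs that $\sigma$ and $\sigma'$ order differently. A Kemeny median of a distribution $P$ minimizes $L_P(\sigma)=\mathbb E_{\Sigma\sim P}[d_\tau(\Sigma,\sigma)]$, and the minimum is denoted by $L_P^*$. Set
$$p_{ij}=\mathbb P\{\Sigma(i)<\Sigma(j)\},\qquad z_{ij}(P)=2p_{ij}-1\quad(i\ne j).$$

A skew-symmetric matrix $z$ is *acyclic* if the directed graph $\{(i,j):z_{ij}>0\}$ has no cycle. A *tie* is a zero off-diagonal entry. An acyclic matrix without ties defines a ranking $\sigma_z$, in which $i$ precedes $j$ exactly when $z_{ij}>0$.

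We call $P$ acyclic when $z(P)$ is. In that case,
$$L_P(\sigma)-L_P^*=\sum_{(i,j):\,z_{ij}(P)>0}z_{ij}(P)\,\mathbb I\{\sigma(i)>\sigma(j)\}.\tag{1}$$
The acyclic distributions without ties form the set $\mathcal T$ of strictly stochastically transitive distributions. Each has the unique median $\sigma_P^*=\sigma_{z(P)}$, see Korba et al. (2017). We say that $P$ has *margin* $H\in(0,1/2]$ if $|p_{ij}-1/2|\ge H$ for all $i\ne j$.

In regression, an input $X\sim\mu$ is also observed, and $P_x$ is the law of $\Sigma$ given $X=x$. A rule $s$ has risk $\mathcal R(s)=\mathbb E[d_\tau(s(X),\Sigma)]$, with minimum $\mathcal R^*$. The following hypotheses correspond to Assumptions 2 and 3 of CKS.

**Assumption 1** *Every $P_x$ belongs to $\mathcal T$ and has margin $H$.*

**Assumption 2** *For all $x,x'$, we have $\sum_{i<j}|p_{ij}(x)-p_{ij}(x')|\le M\|x-x'\|$.*

Under Assumption 1, the optimal rule is $s^*(x)=\sigma^*_{P_x}$. The local consensus on a region $\mathcal C$ is a median of $P_{\mathcal C}$, the law of $\Sigma$ given $X\in\mathcal C$.

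### 2.2 Convex Transitive Models

**Definition 1** *A convex transitive model is a convex set $\mathcal K$ of acyclic skew-symmetric $n\times n$ matrices. For $0<H\le1/2$, its set of medians with margin $H$ is*
$$\mathcal F_H(\mathcal K)=\{\sigma_z:\ z\in\mathcal K,\ 2H\le|z_{ij}|\le1\text{ for all }i\ne j\}.$$
*We also set $\mathcal F_0(\mathcal K)=\{\sigma_z: z\in\mathcal K\text{ has no ties}\}$.*

Every mixture-closed family of acyclic distributions gives such a model. We do not require each matrix to come from a distribution, so the definition also covers the space
$$\mathcal K_{\rm grad}=\{z:\ z_{ij}=u_i-u_j\text{ for some }u\in\mathbb R^n\}$$
of Jiang et al. (2011). Projecting onto $\mathcal K_{\rm grad}$ yields the Borda count. All our constructions consist of actual distributions.

**Remark 2** (ON TIES AND LINKS) *Ties must be allowed. On a convex subset of $\mathcal T$, no $z_{ij}$ can change sign, so there is only one median.*

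*Our bounds on $\mathcal F_H$ also apply to families that become convex after an odd, strictly increasing link $\psi$ is applied entrywise. For the members with $2H\le|z_{ij}|\le b$, rescale by $\psi(b)<\infty$ and replace $2H$ by $\psi(2H)/\psi(b)$.*

### 2.3 Condorcet Domains and Score Representations

For $H=1/2$, the sets $\mathcal F_H(\mathcal K)$ are the *Condorcet domains* of social choice theory. Raz (2000) bounded their size by $C^n$. See Karpov et al. (2026) for recent lower bounds. Raz's proof uses the fact that no triple of items appears in all six orders, which fails in our setting as soon as $H\le1/4$. Moreover, his theorem has no analogue for larger tuples. Cibulka and Kynčl (2012) constructed superexponential families in which no four items appear in all $24$ orders.

At the other extreme, Gilboa and Schmeidler (2003) studied rankings that are stable under the merging of databases. They obtained a representation by additive scores under a diversity axiom, which requires every ordering of every four items to occur. We use local versions of their separation and consistency arguments. Our models need not be diverse or admit scores, and their dimension can be $\binom n2$.

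Particular score-based methods are known to fail under transitivity, see Duchi et al. (2013). The usual parametric models also approximate some transitive matrices poorly, see Shah et al. (2017). Theorem 12 below treats all closed convex transitive models at once.

## 3. The Capacity of Convex Transitive Models

Let $F(n,H)$ be the maximum of $\#\mathcal F_H(\mathcal K)$ over all convex transitive models.

**Theorem 3** (CAPACITY) *Let $n\ge4$, $0<H\le1/2$ and $\kappa=\min\{n,1/H\}$. Then*
$$\Big(\frac{\kappa}{4e}\Big)^n\le F(n,H)\le(C\kappa)^n.\tag{2}$$
*Moreover, $F(n,H)=n!$ if and only if $H\le1/(2(n-1))$.*

The upper bound rests on three statements. Call a triple of items *Latin* if its elements can be named $a,b,c$ so that the orders $abc$, $bca$ and $cab$ are all induced by members of $\mathcal F_0(\mathcal K)$. A triple that appears in five different orders is Latin. Condorcet domains have no Latin triples. Noisy models may have them, but each one imposes a linear equation on the whole model.

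**Lemma 4** *If $\{a,b,c\}$ is Latin, there are constants $\alpha,\beta,\gamma>0$ such that $\alpha z_{ab}+\beta z_{bc}+\gamma z_{ca}=0$ for all $z\in\mathcal K$.*

Together with the margin, these equations prevent many items from moving independently. For intervals of positions, write $J<J'$ if $J$ lies entirely before $J'$. A family of rankings *realizes* an assignment of items to intervals if one of its members puts each of these items in its assigned interval. Set
$$t=\lfloor1/(2H)\rfloor+2,\qquad\text{so that}\qquad 2H(t-1)>1\quad\text{and}\quad t\le\frac3{2H}.\tag{3}$$

**Lemma 5** *Let $A$ and $B$ be disjoint sets of $t$ items each.*

(i) *For any intervals $J_1<J_2<J_3$, some assignment of $A\cup B$ to $\{J_1,J_2,J_3\}$ is not realized by $\mathcal F_H(\mathcal K)$.*

(ii) *For any intervals $J_1<J_2<J_3<J_4$, some joint assignment of $A$ to $\{J_1,J_3\}$ and of $B$ to $\{J_2,J_4\}$ is not realized by $\mathcal F_H(\mathcal K)$.*

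The third statement is combinatorial. For a power of two $q\le n$, divide the positions into $q$ *windows*
$$\{j\in[\![n]\!]:(r-1)n/q<j\le rn/q\},\qquad1\le r\le q.$$
Each window has at most $2n/q$ elements. A *$q$-scheme* gives each item a list of one or two windows. It *covers* $\sigma$ if every $\sigma(i)$ lies in a window of the list of $i$.

**Proposition 6** (TWO WINDOWS PER ITEM) *Let $\mathcal F\subset\mathfrak S_n$ and $k\ge1$. Suppose that, for any $k$ items and any intervals $J_1<J_2<J_3$, some assignment of these items to these intervals is not realized by $\mathcal F$. Then, for every power of two $q\le n$, the family $\mathcal F$ is covered by at most $\exp(82\sqrt{kqn})$ $q$-schemes. Consequently, $\#\mathcal F\le(Ck)^n$.*

**Remark 7** (ON RAZ'S THEOREM) *The case $k=3$ contains Raz's theorem, and the idea of progressively reducing the positions available to each item is his. Performing the reduction at dyadic scales makes the base of the exponential linear in $k$, which is what (2) requires.*

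## 4. Lower Bounds for Local Consensus Methods

We first examine the assumption that local averages are transitive. We then turn to approximation by convex models and to projection onto them.

### 4.1 Transitivity of Local Averages

The closed-form rule in Proposition 8 of CKS and the second part of their Theorem 9 assume that $P_{\mathcal C}\in\mathcal T$ for each cell. Under Assumptions 1 and 2, this is automatic on cells of diameter less than $2H/M$, where $s^*$ is constant. The next result says how much $s^*$ can vary if transitivity is to be guaranteed without knowledge of the design, or of the cells.

**Corollary 8** *Suppose that Assumption 1 holds.*

(i) *If $P_{\mathcal C}$ is acyclic for every finitely supported distribution $\mu$ on a region $\mathcal C$, then $s^*$ takes at most $(C\kappa)^n$ values on $\mathcal C$.*

(ii) *If $\mu$ is atomless and $P_{\mathcal C}$ is acyclic for every measurable $\mathcal C$ of positive mass, then $s^*$ takes at most $(C\kappa)^n$ values with positive probability.*

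*In both cases, there are examples with at least $(\kappa/(4e))^n$ values that also satisfy Assumption 2 for some finite $M$.*

The corollary does not cover a single partition under a single design, where the averages may be transitive by coincidence.

### 4.2 Approximation Error

Let $\pi$ be uniform on $\mathfrak S_n$, and define
$$\Delta_H(\mathcal K)=\binom n2^{-1}\mathbb E\Big[\min_{\sigma\in\mathcal F_H(\mathcal K)}d_\tau(\pi,\sigma)\Big].$$
Consider a regression problem where $\Sigma$ is a function of $X$ and is uniformly distributed. Then $\Delta_H(\mathcal K)$ is the smallest normalized excess risk of a rule with values in $\mathcal F_H(\mathcal K)$. A constant rule has normalized excess risk $1/2$. By Theorem 3, the value $0$ is attainable when $H\le1/(2(n-1))$.

**Theorem 9** *For every $0<H\le1/2$ and every convex transitive model,*
$$\Delta_H(\mathcal K)\ge\frac14-C(nH)^{-1/12}.\tag{4}$$
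*Some model satisfies $\Delta_H(\mathcal K)\le1/4$ for all $H\le1/2$. Hence $\inf_{\mathcal K}\Delta_H(\mathcal K)\to1/4$ whenever $nH\to\infty$.*

**Remark 10** (ON THE EFFECT OF NOISE) *For $H=1/2$, the quantity $1-2\Delta_H$ is the outer diversity of a Condorcet domain, studied by Faliszewski et al. (2026a,b). The first of these papers singles out the caterpillar domain used in section 5. The point of Theorem 9 is its range of $H$. For $H=n^{-0.99}$, a model may have $(n!)^{0.99+o(1)}$ medians. Asymptotically, it still approximates no better than the $2^{n-1}$ caterpillar rankings.*

### 4.3 Least-Squares Projection

Subsection 2.2 of CKS analyzes projection onto a convex transitive set that is known to contain the true distribution. One might hope to choose the set so well that transitivity and a large margin suffice. Let $\mathcal K$ be a closed convex transitive model with $\mathcal F_0(\mathcal K)\neq\emptyset$, and let $\Pi$ be the Euclidean projection onto it.

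**Definition 11** *A projection rule is a map $P\mapsto\rho(\Pi z(P))$, where $\rho:\mathcal K\to\mathcal F_0(\mathcal K)$ is arbitrary.*

The natural choice is $\rho(z)=\sigma_z$, with ties broken by moving slightly toward a member of $\mathcal K$ that has none. Requiring the output to lie in $\mathcal F_0(\mathcal K)$ is what we mean by resolving ties within the model.

**Theorem 12** *Let $n\ge100$, and fix any projection rule.*

(i) *There is $P\in\mathcal T$ with margin $1/6$ for which the output $\sigma$ satisfies $L_P(\sigma)-L_P^*\ge n^2/600$.*

(ii) *For every $0<H\le1/6$, there is a regression problem on $\mathcal X=\{0,1/2,1\}$ that satisfies Assumptions 1 and 2 with $M=8H$ and has the following properties. The average $P_{\mathcal X}$ is not acyclic. Its Kemeny medians have excess risk at most $8H/3$, whereas the projection rule applied to $P_{\mathcal X}$ has excess risk at least $n^2/600$.*

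Assertion (ii) shows that it does not help to reserve projection for cells containing a cycle. Relative to exact local consensus, the loss is a factor of order at least $n^2/H$. This is also the order of the factor $1+n(n-1)/(4H)$ that separates the two bounds in Theorem 13 of CKS.

**Remark 13** (ON THE BORDA FALLBACK) *Theorem 12 concerns the true pairwise probabilities. For the Borda count, the example can be chosen so that the bound also holds for the empirical rule (25) of CKS on the single cell $\mathcal X$, almost surely for all sufficiently large samples. See the Appendix.*

## 5. Extremal Examples

### 5.1 Score models

Given $u\in[0,1]^n$, draw independent Bernoulli variables $B_i$ with means $u_i$. Rank the items by decreasing $B_i$, breaking ties uniformly at random. Then
$$z_{ij}=\mathbb E[B_i-B_j]=u_i-u_j,$$
so all mixtures of these distributions are acyclic. The choice $u_i=(n-\sigma(i))/(n-1)$ gives median $\sigma$ and margin $1/(2(n-1))$. Every ranking is therefore a median with this margin.

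### 5.2 Block models

Let $r=\min\{n,\lfloor1/(2H)\rfloor+1\}$, so that $r\ge\kappa/2$. Split the items into $m=\lceil n/r\rceil\le2n/r$ nonempty blocks of sizes $n_1,\dots,n_m\le r$. Fix the order of the blocks and use a score model inside each. All mixtures are acyclic, and every ranking that respects the block order is a median with margin $H$. By convexity of $x\log x$, the number of such rankings is
$$\prod_l n_l!\ \ge\ \prod_l\Big(\frac{n_l}e\Big)^{n_l}\ \ge\ \Big(\frac n{em}\Big)^n\ \ge\ \Big(\frac\kappa{4e}\Big)^n.$$

### 5.3 The caterpillar model

Consider the rankings in which each item $i$ either precedes all items $j>i$ or follows all of them. In any mixture of these rankings, $z_{ij}$ takes the same value for all $j>i$. The item of smallest index on a cycle would need both signs, so the mixture is acyclic. The Dirac masses have margin $1/2$.

Let $I_i$ be the number of items $j>i$ that $\pi$ places before $i$. It is uniform on $\{0,\dots,n-i\}$. The distance from $\pi$ to the domain is $\sum_i\min\{I_i,n-i-I_i\}$, whose expectation is
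$$\sum_{m=0}^{n-1}\frac{\lfloor m^2/4\rfloor}{m+1}\le\frac14\binom n2.$$

## 6. Conclusion and Perspectives

Under a margin condition on every pair, we have determined the capacity of convex transitive models up to a factor $C^n$, and their optimal mean approximation error when $nH\to\infty$. We have also shown that no projection rule in the sense of Definition 11 avoids a worst-case excess risk of order $n^2$. This last bound does not cover methods that transform the pairwise probabilities nonlinearly before projecting, such as the Copeland rule. The best constant in (2) and the behavior of $\inf_{\mathcal K}\Delta_H(\mathcal K)$ when $nH$ tends to a constant larger than $1/2$ are left open.

## Appendix

### Proof of Lemma 4

By skew-symmetry, the conclusion does not depend on how the three items are named. Assume that $abc$, $bca$ and $cab$ occur. The convex set
$$Y=\{(z_{ab},z_{bc},z_{ca}):z\in\mathcal K\}$$
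avoids the open positive orthant and the open negative orthant. Separating it from each gives nonzero vectors $u,v\ge0$ such that
$$u\cdot y\le0\le v\cdot y\qquad\text{for all }y\in Y.$$

For each $l\in\{1,2,3\}$, the set $Y$ contains a point $y^l$ whose $l$-th coordinate is negative and whose other two are positive. The inequality $u\cdot y^l\le0$ forces $u_l>0$.

Let $\lambda=\max_l v_l/u_l>0$, and let $l$ attain the maximum. The vector $w=\lambda u-v$ satisfies $w\ge0$, $w_l=0$ and $w\cdot y^l\le0$. Hence $w=0$. Thus $v=\lambda u$, and $u\cdot y=0$ on $Y$. ∎

### Proof of Lemma 5

We regard the entries $z_{ij}$ as real functions on $\mathcal K$. The following is a local form of the consistency argument of Gilboa and Schmeidler (2003).

**Lemma 14** *Let $A,B$ be disjoint sets of at least two items each. Suppose that:*

(a) *every triple in $A\cup B$ that meets both sets is Latin;*

(b) *for all distinct $a,a'\in A$ and distinct $b,b'\in B$, each of the four strict sign patterns of $(z_{ab},z_{a'b})$ occurs at a point of $\mathcal K$ where $z_{bb'}>0$.*

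*Then there are functions $u_i$ on $\mathcal K$ and constants $w_{ij}=w_{ji}>0$ such that*
$$z_{ij}=w_{ij}(u_i-u_j)\qquad\text{for all distinct }i,j\in A\cup B.\tag{5}$$

**Proof** The three functions in (b) are linearly independent. Indeed, in a relation $c_1z_{ab}+c_2z_{a'b}+c_3z_{bb'}=0$ we may assume $c_3\ge0$. Evaluating at a point provided by (b) where all three terms are nonnegative gives $c_1=c_2=c_3=0$.

Fix $a_0\in A$ and $b_0\in B$, and set $u_{b_0}=0$ and $u_{a_0}=z_{a_0b_0}$. For any other item $i$, Lemma 4 gives $z_{a_0b_0}=\alpha_iz_{a_0i}+\beta_iz_{ib_0}$ with $\alpha_i,\beta_i>0$. Set $u_i=\beta_iz_{ib_0}$. Call a pair *represented* if (5) holds for it with some positive constant. All pairs containing $a_0$ or $b_0$ are represented.

Consider a quadruple $\{i,j,k,l\}$ with two items in each set, and suppose that its five pairs other than $\{i,j\}$ are represented. Lemma 4, applied to $\{i,j,k\}$ and to $\{i,j,l\}$, gives
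$$z_{ij}=\alpha(u_i-u_k)+\beta(u_k-u_j)=\alpha'(u_i-u_l)+\beta'(u_l-u_j)$$
with positive coefficients. All six entries of the quadruple therefore lie in the span of the differences of $u_i,u_j,u_k,u_l$. Three of these entries are linearly independent, so the four functions are affinely independent. Comparing the coefficients of $u_k$ gives $\alpha=\beta$. Hence $\{i,j\}$ is represented.

Apply this first to $\{a,b,a_0,b_0\}$, with $a\in A\setminus\{a_0\}$ and $b\in B\setminus\{b_0\}$. This represents all pairs between $A$ and $B$. The quadruples $\{a,a',b,b_0\}$ then give the pairs inside $A$, and the quadruples $\{b,b',a,a_0\}$ give those inside $B$. ∎

Suppose now that all assignments in (i), or all assignments in (ii), are realized.

We check condition (a). In case (i), every triple appears in six orders. In case (ii), a triple $\{a,a',b\}$ appears in the orders $aba'$, $a'ba$, $aa'b$, $a'ab$, and in an order beginning with $b$. A triple $\{a,b,b'\}$ appears in the orders $bab'$, $b'ab$, $abb'$, $ab'b$, and in an order ending with $a$. These triples are therefore Latin.

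Condition (b) holds in both cases. Assign $b$ to $J_2$, assign $b'$ to the last interval, and assign $a,a'$ freely to $J_1$ or $J_3$. Thus (5) holds.

Among the pairs contained in $A$ or in $B$, choose $\{i,j\}$ with the largest $w_{ij}$. In both cases there is $z\in\mathcal K$, with off-diagonal entries of modulus in $[2H,1]$, such that $\sigma_z$ puts all of the other set after $i$ and before $j$. List that set as $s_1,\dots,s_t$ in the order of $\sigma_z$. At this point $z$, we have $u_i>u_{s_1}>\dots>u_{s_t}>u_j$. Therefore
$$1\ge z_{ij}\ge w_{ij}\sum_{l<t}(u_{s_l}-u_{s_{l+1}})\ge\sum_{l<t}z_{s_ls_{l+1}}\ge2H(t-1),$$
which contradicts (3). ∎

### Proof of Proposition 6

A family of maps from $I$ to a finite alphabet *shatters* $S\subset I$ if every map from $S$ to the alphabet is the restriction of a member. The next proof adapts to three letters the argument used by Alon et al. (2021) to disambiguate partial concept classes.

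**Lemma 15** *Let $\#I=m$, and let $\mathcal G\subset\{1,2,3\}^I$ shatter no set of size $k$. There is $\mathcal E\subset\{1,2,3\}^I$, with $\#\mathcal E\le\exp(12\sqrt{km})$, such that every $g\in\mathcal G$ differs at every coordinate from some $f\in\mathcal E$.*

**Proof** Let $\mathrm{sh}(\mathcal G')$ be the number of sets shattered by a family $\mathcal G'$. It is at least $1$ if $\mathcal G'$ is nonempty, and $0$ otherwise. Fix a coordinate $i$, and let $\mathcal G'_v=\{g\in\mathcal G':g(i)=v\}$.

A set $S$ shattered by some $\mathcal G'_v$ does not contain $i$ and is shattered by $\mathcal G'$. If all three subfamilies shatter $S$, then $\mathcal G'$ also shatters $S\cup\{i\}$. Hence $\sum_v\mathrm{sh}(\mathcal G'_v)\le2\,\mathrm{sh}(\mathcal G')$, and
$$\min_v\mathrm{sh}(\mathcal G'_v)\le\tfrac23\,\mathrm{sh}(\mathcal G').\tag{6}$$

Given $g\in\mathcal G$, start with $\mathcal G'=\mathcal G$ and scan the coordinates in a fixed order. At coordinate $i$, let $v$ be the smallest minimizer in (6).

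- If $g(i)\ne v$, set $f(i)=v$ and leave $\mathcal G'$ unchanged.
- If $g(i)=v$, let $f(i)$ be the smallest letter other than $v$, replace $\mathcal G'$ by $\mathcal G'_v$, and *mark* $i$.

The map $f$ differs from $g$ everywhere, and it is determined by the set of marked coordinates. Let $\mathcal E$ be the set of maps so obtained. If $m<k$, the bound $\#\mathcal E\le2^m$ suffices.

Otherwise, put $y=m/k\ge1$. Then $\mathrm{sh}(\mathcal G)\le(ey)^k$. The current family always contains $g$, so by (6) there are at most $\ell=3k\log(ey)$ marks. If $\ell\le m$, then $\log\#\mathcal E\le\ell\log(em/\ell)$. If $\ell>m$, then $\log\#\mathcal E\le m<\ell$. In both cases,
$$\log\#\mathcal E\le3k\log^2(ey)\le12k\sqrt y=12\sqrt{km}.\qquad∎$$

We construct the schemes by doubling $q$. For $q=1$, one scheme suffices. Given a $(q/2)$-scheme, split each of its windows in two. The lists now have at most four windows, and we shorten them as follows.

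For each item whose list has at least three windows, select the second window of the list. Let $I_J$ be the set of items that select $J$. Each $\sigma\in\mathcal F$ defines a map
$$I_J\to\{\text{before }J,\ \text{in }J,\ \text{after }J\}.$$
By hypothesis, these maps shatter no set of size $k$. Let $\mathcal E_J$ be given by Lemma 15.

Choose one $f_J\in\mathcal E_J$ for each window $J$. For $i\in I_J$, delete from the list of $i$ the windows designated by $f_J(i)$. The list contains $J$ and a window on each side of $J$, so it becomes shorter and remains nonempty. Every $\sigma\in\mathcal F$ that was covered remains covered for some choice of the $f_J$.

The sets $I_J$ are disjoint. By the Cauchy–Schwarz inequality, the number of choices is at most
$$\exp\Big(12\sum_J\sqrt{k\,\#I_J}\Big)\le\exp\big(12\sqrt{kqn}\big).$$
Two such rounds reduce all lists to at most two windows. Summing over the scales $q,q/2,\dots$, the logarithm of the number of schemes is at most
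$$\frac{24\sqrt{kqn}}{1-2^{-1/2}}\le82\sqrt{kqn}.$$

If $k\le n$, choose $q$ with $n/(2k)<q\le n/k$. Each scheme covers at most $(4n/q)^n\le(8k)^n$ rankings, so $\#\mathcal F\le(8e^{82}k)^n$. If $k>n$, use $n!\le k^n$. ∎

### Proof of Theorem 3

By Lemma 5(i), Proposition 6 applies to $\mathcal F_H(\mathcal K)$ with $k=2t\le3/H$. Together with $n!\le n^n$, this gives the upper bound in (2). The lower bound is the construction of subsection 5.2.

Subsection 5.1 shows that $F(n,H)=n!$ when $H\le1/(2(n-1))$. Conversely, suppose that $\mathcal F_H(\mathcal K)=\mathfrak S_n$. Lemma 14 applies to any partition of the items into two sets of size at least two. Choose a pair $\{i,j\}$ maximizing $w_{ij}$, and an ordering $s_1,\dots,s_n$ of the items with $s_1=i$ and $s_n=j$. At a point $z$ witnessing that this ranking belongs to $\mathcal F_H(\mathcal K)$,
$$1\ge z_{ij}=w_{ij}\sum_{l<n}(u_{s_l}-u_{s_{l+1}})\ge\sum_{l<n}z_{s_ls_{l+1}}\ge2H(n-1).\qquad∎$$

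### Proof of Corollary 8

For (i), apply Theorem 3 to the convex hull of $\{z(P_x):x\in\mathcal C\}$.

For (ii), consider the sets $A_\sigma=\{s^*=\sigma\}$ of positive mass. Each $P_{A_\sigma}$ belongs to $\mathcal T$ and has median $\sigma$ and margin $H$. Let $(\lambda_\sigma)$ be probability weights. By Lyapunov's theorem, the range of a finite-dimensional atomless vector measure is convex. For small $\varepsilon>0$ and each $\lambda_\sigma>0$, there is therefore $B_\sigma\subset A_\sigma$ with $\mu(B_\sigma)=\varepsilon\lambda_\sigma$ and $P_{B_\sigma}=P_{A_\sigma}$. Hence $\sum\lambda_\sigma P_{A_\sigma}=P_{\cup B_\sigma}$ is acyclic, and Theorem 3 applies again.

For the examples, choose one distribution of margin $H$ for each median of subsection 5.2. Use these as the conditional laws on pairwise separated intervals of the line, with $\mu$ uniform on their union. ∎

### Proof of Theorem 9

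The upper bound is given in subsection 5.3. For the lower bound we need a two-sided version of the lemma of Sauer (1972), which we prove by the splitting argument of Pajor (1985).

**Lemma 16** *Let $A,B$ be disjoint sets of size at most $n$, let $1\le t\le n$, and put $\nu=\sum_{j\le t}\binom nj$. Suppose that $\mathcal G\subset\{0,1\}^A\times\{0,1\}^B$ shatters no set with $t$ elements in each of $A$ and $B$. Then there are $U\subset\{0,1\}^A$ and $W\subset\{0,1\}^B$, each of size at most $2n\nu^3$, such that every $(f,g)\in\mathcal G$ has $f\in U$ or $g\in W$.*

**Proof** Take a maximal subfamily $\mathcal G_0$ on which both projections are injective, and let $U,W$ be its projections. Maximality gives the covering property. It remains to bound $\#\mathcal G_0$.

For $\mathcal G'\subset\mathcal G_0$, let $\Phi(\mathcal G')$ count the shattered sets with exactly $t$ elements in $B$. This count has three properties.

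- By hypothesis, $\Phi(\mathcal G_0)\le\nu^2$.
- If $\#\mathcal G'>\nu$, then $\Phi(\mathcal G')\ge1$. Indeed, its projection on $B$ has more than $\nu$ members, and so shatters $t$ coordinates by Sauer's lemma.
- If $\mathcal G'$ is split according to a coordinate $a\in A$, the two counts sum to at most $\Phi(\mathcal G')$. Indeed, neither part shatters a set containing $a$, and a set $S$ shattered by both yields the shattered sets $S$ and $S\cup\{a\}$.

Split $\mathcal G_0$ successively along all coordinates of $A$. This gives a binary tree of depth at most $n$, whose leaves have at most one member. Call a node *heavy* if it has more than $\nu$ members. If the root is not heavy, we are done.

By the three properties, at most $\nu^2$ heavy nodes have no heavy child. There are thus at most $n\nu^2$ heavy nodes. Every member of $\mathcal G_0$ lies in a non-heavy child of a heavy node, so $\#\mathcal G_0\le2n\nu^3$. ∎

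We may assume that $\mathcal F_H(\mathcal K)$ is nonempty and that $t\le n$, since otherwise (4) is trivial for a suitable $C$. Let $q\le n$ be a power of two. Cover $\mathcal F_H(\mathcal K)$ by the $q$-schemes of Proposition 6, with $k=2t$.

**Removing crossings.** Two lists *cross* if they have the form $\{J_1,J_3\}$ and $\{J_2,J_4\}$ with $J_1<J_2<J_3<J_4$. Process the at most $q^4$ such quadruples of windows in turn. In each current scheme, let $A$ and $B$ be the sets of items having the first and the second list.

By Lemma 5(ii), Lemma 16 applies to the window choices made by the members of $\mathcal F_H(\mathcal K)$ that the scheme covers. We can therefore replace the scheme by at most $4n\nu^3$ schemes. In each of these, all lists of $A$, or all lists of $B$, are reduced to one window. This creates no new crossing.

Since $n\le\nu$ and $\log\nu\le t\log(en/t)\le2\sqrt{tn}$, we obtain a cover by $N_0$ schemes without crossings, where
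$$\log N_0\le Cq^4\sqrt{tn}.\tag{7}$$

**One scheme.** Fix a scheme without crossings. Let $l_i\le r_i$ be the indices of the first and last windows in the list of $i$. Call a pair *separated* if $r_i\le l_j$ or $r_j\le l_i$. In every other pair, one item, say $i$, satisfies
$$l_i<r_i\qquad\text{and}\qquad l_i\le l_j\le r_j\le r_i.$$
Assign the pair to one such item, and let $D_i$ be the set of partners in the pairs assigned to $i$.

Suppose that a covered ranking puts $i$ and $j$ in different windows. If the pair is separated, its order is fixed by the scheme. If $j\in D_i$, then $i$ precedes $j$ exactly when $i$ occupies its first window. At most $n^2/q$ pairs share a window.

Generate $\pi$ as the ranks of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, and set $\xi_{ij}=\operatorname{sign}(U_j-U_i)$. Every covered $\sigma$ satisfies
$$\binom n2-2d_\tau(\pi,\sigma)=\sum_{i<j}\xi_{ij}\operatorname{sign}(\sigma(j)-\sigma(i))\le Y+\frac{2n^2}q,\tag{8}$$
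where
$$Y=\sum_{i<j\text{ separated}}\epsilon_{ij}\xi_{ij}+\sum_i\Big|\sum_{j\in D_i}\xi_{ij}\Big|$$
and the signs $\epsilon_{ij}$ depend only on the scheme.

The first sum has mean zero. Given $U_i$, the variables $\xi_{ij}$, $j\in D_i$, are independent, with mean $1-2U_i$ and variance at most $1$. Since $\mathbb E|1-2U_i|=1/2$,
$$\mathbb EY\le\sum_i\Big(\frac{\#D_i}2+\sqrt{\#D_i}\Big)\le\frac12\binom n2+n^{3/2}.$$

**All schemes.** Changing one $U_i$ changes $Y$ by at most $2n$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb E\exp(\lambda(Y-\mathbb EY))\le\exp(\lambda^2n^3/2)$ for all real $\lambda$. The maximum of $Y$ over the $N_0$ schemes thus has expectation at most
$$\frac12\binom n2+n^{3/2}+\sqrt{2n^3\log N_0}.$$
Combining this with (7) and (8) yields
$$\Delta_H(\mathcal K)\ge\frac14-C\Big(\frac1q+\frac1{\sqrt n}+q^2\Big(\frac tn\Big)^{1/4}\Big).$$
Take for $q$ the largest power of two not exceeding $(n/t)^{1/12}$, and use $t\le3/(2H)$. ∎

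### Proof of Theorem 12

Put $n'=n-3$. Let $P$ be a law on rankings of the first $n'$ items and $Q$ a law on rankings of the last three. Denote by $P\oplus Q$ the law that ranks the first $n'$ items according to $P$ and follows them by the last three, ranked independently according to $Q$.

**Claim.** *For every $Q$, there is a strictly stochastically transitive $P$ with margin $1/6$ such that the output of the rule on $P\oplus Q$ disagrees with $\sigma_P^*$ on at least $n^2/200$ pairs of $[\![n']\!]$.*

To prove the claim, choose a maximal collection of disjoint non-Latin triples in $[\![n']\!]$. Let $m$ be its size.

**Case 1: $m\ge n'/6$.** For each triple, choose an order that no member of $\mathcal F_0(\mathcal K)$ induces. Let $\pi\in\mathfrak S_{n'}$ put the $l$-th triple, in that order, at positions $l$, $m+l$ and $2m+l$. Take $P=\delta_\pi$.

Let $\sigma\in\mathfrak S_{n'}$ be the order induced on $[\![n']\!]$ by the output of the rule. In each triple, it reverses a pair whose positions in $\pi$ are at least $m$ apart. Hence $\sum_i|\sigma(i)-\pi(i)|\ge m^2$. An adjacent transposition changes this sum by at most $2$, so
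$$d_\tau(\sigma,\pi)\ge m^2/2\ge n^2/200.$$

**Case 2: $m<n'/6$.** The items of $[\![n']\!]$ outside the collection form a set $V$ of size $v>n'/2$, all of whose triples are Latin. Fix $o\in V$. By Lemma 4, on $\mathcal K$ every entry indexed by a pair of $V$ is a fixed linear combination of the $z_{io}$, $i\in V\setminus\{o\}$. The restrictions to $V$ of the members of $\mathcal K$ therefore span a space $E$ of dimension at most $v-1$. Let $T$ be the orthogonal projection onto $E$.

Consider the laws $P$ that rank $V$ first, according to a law $P'$, and then rank the rest of $[\![n']\!]$ in a fixed order. The matrices $z=z(P\oplus Q)$ differ only on pairs of $V$. The point $\Pi z$ is the unique minimizer of $\|y\|^2-2\langle z,y\rangle$ over $y\in\mathcal K$. Thus the output of the rule depends on $P'$ only through $Tz(P')$.

Let $Z\subset E$ be the compact convex set of all values of $Tz(P')$. It has positive volume in $E$, because an adjacent transposition changes exactly one pairwise coordinate, and any coordinate can be changed in this way.

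For a ranking $\pi$ of $V$, every law $P'=\frac23\delta_\pi+\frac13P''$ is strictly stochastically transitive, with median $\pi$ and margin $1/6$. As $P''$ varies, $Tz(P')$ ranges over
$$Z_\pi=\tfrac23Tz(\delta_\pi)+\tfrac13Z\subset Z.$$
Each $Z_\pi$ has at least a fraction $3^{-v}$ of the volume of $Z$. So the points lying in at least $v!/3^v$ of these sets form a set of positive volume. Fix such a point. It gives one common output for at least $v!/3^v$ laws with different medians on $V$.

Let $r$ be the largest Kendall distance on $V$ between this output and these medians. Counting inversion tables shows that a ball of radius $r$ contains at most $\binom{r+v}v$ rankings. Therefore
$$\Big(\frac v{3e}\Big)^v\le\frac{v!}{3^v}\le\binom{r+v}v\le\Big(\frac{e(r+v)}v\Big)^v.$$
Since $n\ge100$, we have $v>0.485\,n>48$, and so
$$r\ge\frac{v^2}{3e^2}-v\ge\frac{v^2}{45}\ge\frac{n^2}{200}.$$
This proves the claim.

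For (i), take $Q$ to be a Dirac mass. Then $P\oplus Q$ belongs to $\mathcal T$ and has margin $1/6$. By (1), each disagreement costs at least $1/3$.

For (ii), call the last three items $a,b,c$. Associate the orders $\tau_x=abc$, $bca$, $cab$ with the three points $x\in\mathcal X$, and let $\mu$ be uniform. Set
$$Q_x=2H\delta_{\tau_x}+(1-2H)\,\mathrm{Unif}(\mathfrak S_3).$$
Apply the claim to the average $Q$ of the $Q_x$, and put $P_x=P\oplus Q_x$.

Assumption 1 holds. Any two of the $P_x$ differ in exactly two pairwise probabilities, each by $2H$, so Assumption 2 holds with $M=8H$. The average $P_{\mathcal X}=P\oplus Q$ has $z_{ab}=z_{bc}=z_{ca}=2H/3$, which is a cycle. By the claim and (1), the output of the projection rule has excess risk at least $n^2/600$ at every $x$.

On the other hand, the constant ranking formed by $\sigma_P^*$ followed by $abc$ is optimal at one point and has excess risk $4H$ at each of the other two. A Kemeny median of $P_{\mathcal X}$ is a best constant rule, so its excess risk is at most $8H/3$. ∎

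### Proof of Remark 13

For $\mathcal K=\mathcal K_{\rm grad}$, every triple is Latin, so Case 2 applies with $V=[\![n']\!]$. The point $Tz(P')$ records the differences of the Borda scores on $V$. The points with a tie have volume zero, so the point fixed in Case 2 can be chosen without ties.

By the strong law of large numbers, almost surely for all large samples, the empirical Borda order on $V$ equals its population version and the empirical distribution contains the cycle on $a,b,c$. The rule of CKS then uses the Borda count and has excess risk at least $n^2/600$. ∎
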